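# A random hyperplane estimate of the residual variance with dimension-free fluctuations and optimal bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the bias of an estimate of the residual variance can be when its fluctuations must be of order $n^{-1/2}$, uniformly over all distributions and all dimensions. The nearest neighbor estimate does not meet this requirement, contrary to a published claim. We sort the observations by random hyperplanes and average the squared differences of successive responses. For bounded responses, this estimate satisfies a sub-Gaussian inequality and a Berry–Esseen bound with numerical constants, for every distribution on $\mathbb R^d$ or on a Hilbert space. If $X$ lies in an unknown compact convex set $K$ and the regression function is Lipschitz, the bias is at most a dimension-free multiple of the squared $n$-th entropy number of $K$, plus a term of order $n^{-3/4}$. No estimate with variance $O(1/n)$ can improve the main term, even if $K$ is known. The key step is geometric: a single random order acts as a nearly optimal space-filling curve for every convex set.

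**Key words:** residual variance, concentration inequalities, Poisson hyperplanes, space-filling orders, metric entropy, dimension reduction.

## 1 Introduction

The subject of this paper is the effect of dimension on estimates of the minimum mean squared error. We construct an estimate, free of tuning parameters, whose fluctuations obey the same bounds in every dimension. Its bias adapts to the size of the set on which the observations live. For convex sets it is optimal among estimates with such fluctuations, up to a numerical factor and a negligible additive term.

Let $X$ take values in $\mathbb H$, which is $\mathbb R^d$ or a separable Hilbert space, and let $\mu$ be its distribution. Let $Y$ be real with $\mathbb EY^2<\infty$, and put $m(x)=\mathbb E[Y\mid X=x]$. We wish to estimate the *residual variance*
$$L^*=\mathbb E\big[(Y-m(X))^2\big]$$
from $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

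The usual estimates are based on nearest neighbors; see Liitiäinen, Corona, and Lendasse [17] and Devroye, Ferrario, Györfi, and Walk [12]. Devroye, Györfi, Lugosi, and Walk [13] sought an estimate that keeps the small bias of these methods and fluctuates by $O(n^{-1/2})$ whatever the dimension, as is needed for variable selection. They proved a central limit theorem in fixed dimension for a nearest neighbor estimate. They also stated the variance bound $9L^4/n$ for $|Y|<L$, and asked whether a sub-Gaussian inequality holds with a universal constant.

The answer for that estimate is negative, and the variance bound itself fails (Proposition 1). In high dimension one observation can be the nearest neighbor of most others. Such *hubs* are well known; see Radovanović, Nanopoulos, and Ivanović [23] and Zhu and Chen [27]. Related obstructions in infinite dimension are discussed by Györfi, Pestov, Walk, and Weiss [15].

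This leaves the underlying question open. If the support of $\mu$ is known, nested partitions of the support yield a stable estimate with small bias. Nearest neighbors need no such knowledge, but they are unstable. We show that one can have both properties by sorting the data in a random order that is chosen without looking at them.

Several ingredients are familiar. Successive differences are a classical tool on the line (Rice [24]). Multivariate data have been sorted along short paths (Yatchew [26]), space-filling curves (Platzman and Bartholdi [22]), Borel isomorphisms (Chatterjee [9]), and locality-sensitive orderings (Chan, Har-Peled, and Jones [5]). Our order combines hyperplane hashing (Charikar [6]) with lexicographic sorting, as in Bawa, Condie, and Ganesan [2]. The geometry of random hyperplane cells was studied by Plan and Vershynin [21]. Dasgupta and Freund [10] and O'Reilly and Tran [20] showed that related trees adapt to low-dimensional structure, with losses in the exponent or constants that depend on the dimension. To our knowledge, the new points here are a bound with numerical constants for every convex set, the resulting estimate, and its optimality.

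For constant conditional variance, faster rates are known if the fluctuations may exceed $n^{-1/2}$; see Aronow and Lopatto [1] and Dobriban, Mukherjee, Robins, and Wang [14]. We make no assumption on the conditional variance.

Section 2 defines the estimate and gives its fluctuations (Theorem 1), the geometric result (Theorem 2), the bias (Theorem 3), and the lower bound (Theorem 4). Section 3 applies these results to dimension reduction. Section 4 contains the proofs. The letters $C$ and $c$ denote positive numerical constants, which may change from line to line and have not been optimized.

## 2 A random hyperplane estimate and its optimality

We first explain why a new estimate is needed. The estimate of $\mathbb E[m(X)^2]$ in [13] is $S_n=n^{-1}\sum_iY_i'm_n(X_i')$. Here $m_n$ is the 1-nearest neighbor regression estimate and the $(X_i',Y_i')$ form a second sample of size $n$.

**Proposition 1.** *For $d\ge160\ln n$ there are distributions, with $X$ having a density on $\mathbb R^d$ and $Y\in\{0,1\}$ independent of $X$, such that $\mathrm{Var}(S_n)\ge1/(16e)-o(1)$ as $n\to\infty$.*

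Thus Theorems 2 and 3 of [13] do not hold as stated. The stochastic comparison in the proof of Lemma 1 there is used in the wrong direction. Proposition 1 does not contradict the fixed-dimension limit theorem of [13].

We now define the order, starting with $\mathbb H=\mathbb R^d$. Let $\gamma$ be the standard Gaussian measure. Let $\Pi$ be a Poisson process on $(0,\infty)\times\mathbb R^d\times\mathbb R$, independent of the data, with intensity
$$\sqrt{\pi/2}\;dt\,\gamma(dg)\,du .$$
An atom $(t,g,u)$ is a hyperplane born at time $t$. It *separates* $x$ and $y$ if exactly one of $\langle g,x\rangle$ and $\langle g,y\rangle$ exceeds $u$. The number $H_t(x,y)$ of separating hyperplanes born by time $t$ is Poisson with mean $t\|x-y\|$.

Declare $x\prec y$ if the earliest separating hyperplane has $\langle g,x\rangle\le u<\langle g,y\rangle$. Ties between equal points are broken by independent uniform marks. On any finite family this is a lexicographic order, and it is almost surely total. To simulate it, generate the hyperplanes that meet a ball containing the data, in order of birth, until all distinct points are separated.

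Projecting $g$ onto a subspace gives the same process for that subspace. The order of finitely many points of a Hilbert space is therefore defined, consistently, by working in any finite-dimensional subspace that contains them. Its law is invariant under translations, rotations and dilations.

Let $(X_{(i)},Y_{(i)})$ be the sorted sample, where the index $n+1$ means $1$. Define
$$\widetilde L_n=\frac1{2n}\sum_{i=1}^n\big(Y_{(i+1)}-Y_{(i)}\big)^2,\qquad L_n=\mathbb E\big[\widetilde L_n\mid (X_1,Y_1),\dots,(X_n,Y_n)\big].$$
The proposed estimate $L_n$ is a function of the data alone. Conditioning on the $X_i$ and on the order gives
$$b_n:=\mathbb EL_n-L^*=\frac1{2n}\,\mathbb E\sum_{i=1}^n\big(m(X_{(i+1)})-m(X_{(i)})\big)^2\ge0. \tag{2.1}$$

**Theorem 1.** *For every distribution with $\mathbb EY^2<\infty$, we have $b_n\to0$, and $L_n\to L^*$ with probability one. If $|Y|\le L$, then for all $n\ge2$ and $\epsilon>0$,*
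$$\mathrm{Var}(L_n)\le\frac{25L^4}{4n},\qquad \mathbb P\{|L_n-\mathbb EL_n|>\epsilon\}\le2e^{-2n\epsilon^2/(25L^4)}. \tag{2.2}$$
*Moreover, $\sigma_n^2=n\mathrm{Var}(L_n)$ satisfies*
$$\sigma_n\ge\sqrt{\mathrm{Var}\big((Y-m(X))^2\big)}-6L\sqrt{b_n}, \tag{2.3}$$
*and if $\sigma_n>0$, then, with $\Phi$ the standard normal distribution function,*
$$\sup_z\Big|\mathbb P\big\{\sqrt n(L_n-\mathbb EL_n)\le\sigma_nz\big\}-\Phi(z)\Big|\le\frac{CL^6}{\sigma_n^3\sqrt n}. \tag{2.4}$$

Inequality (2.2) has the form asked for in [13], and it needs no density. If only the error matters, averaging over the order is unnecessary, because a single order gives
$$\mathbb E|\widetilde L_n-L^*|\le3L^2n^{-1/2}+b_n. \tag{2.5}$$

The bounds (2.2) hold for any order chosen in advance. The difficulty is to show that successive points are close, although the order knows nothing about $\mu$.

Call a set *$r$-separated* if all its pairwise distances exceed $r$. Let $B(y,r)$ denote the closed ball. For $S\subset\mathbb H$, let $N_S(r)$ be the largest size of an $r$-separated subset of $S$, and define the entropy number
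$$\varepsilon_n(S)=\inf\{r>0:N_S(r)\le n\}.$$
Let $M_S(r)$ be the largest size of a $\rho$-separated subset of $S\cap B(y,4\rho)$, over all $y\in S$ and $\rho\ge r$.

For fixed points $x_1,\dots,x_n$, the *gaps* are the $n$ distances $\|x_{(i+1)}-x_{(i)}\|$. Let $G_n(R)$ be the expected fraction of gaps longer than $R$.

**Theorem 2.** *Let $S\subset\mathbb H$ be nonempty and $r>0$, with $N=N_S(r)<n$. Let $x_1,\dots,x_n$ be arbitrary points, of which $n_0$ lie outside $\bigcup_{y\in S}B(y,r)$. Then*
$$G_n(R)\le6\Big(\frac Nn\Big)^{3/4}+\frac{2n_0}n \tag{2.6}$$
*in each of the following cases:*

*(a) $S$ is convex and $R=Cr$;*

*(b) $N_S(r)M_S(r)\le n$ and $R=Cr$;*

*(c) $S$ is arbitrary and $R=Cr\ln n/\ln(n/N)$.*

Part (a) is the main one. Together with Lemma 2(ii) below, it shows that for any $n$ points of a convex set $K$ and any integer $1\le k\le n$,
$$G_n\big(Ck\,\varepsilon_n(K)\big)\le6k^{-3/4}.$$
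On the other hand, for $r<\varepsilon_n(K)$ the set $K$ contains $n$ points whose gaps all exceed $r$ in every order. So the typical gap is within a numerical factor of the best guarantee that an order designed for $K$ could give.

For log-concave laws, which include all Gaussian measures on $\mathbb H$, the gaps can be compared directly with nearest neighbor distances.

**Corollary 1.** *Let $\mu$ be log-concave, and let $D_n=\min_{2\le j\le n}\|X_1-X_j\|$. For all $r>0$ and integers $2\le k\le n$, the gaps of $X_1,\dots,X_n$ satisfy*
$$\mathbb E\,G_n(Ckr)\le6k^{-3/4}+2e\,\mathbb P\{D_n>r\}.$$

Theorem 2 leads to the following bounds on the bias.

**Theorem 3.** *Assume that $m$ is $\Lambda$-Lipschitz on the support of $\mu$.*

*(a) If $\mu$ is supported in a compact convex set $K$ of diameter $\Delta$, then*
$$b_n\le C\Lambda^2\big(\varepsilon_n(K)^2+\Delta^2n^{-3/4}\big).$$

*(b) Let $\mu$ be supported in a set $S$ of diameter $\Delta$, and let $A\ge1$ and $p\ge3$. Suppose that for all $y\in S$ and $0<\rho\le R$, every $\rho$-separated subset of $S\cap B(y,R)$ has at most $(AR/\rho)^p$ points. Then*
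$$b_n\le CA^4\Lambda^2\Delta^2n^{-2/p}.$$

For the unit ball of a $p$-dimensional subspace, $n^{-1/p}\le\varepsilon_n\le4n^{-1/p}$. The bias is then at most $C\Lambda^2(n^{-2/p}+n^{-3/4})$, whatever the distribution on the ball. In [13], the order $n^{-2/d}$ requires a Lipschitz density bounded away from zero, and the general bound is $n^{-1/d}$. Part (b) covers compact smooth manifolds. For the infinite-dimensional ellipsoid with semi-axes $j^{-\alpha}$, part (a) gives the order $(\ln n)^{-2\alpha}$.

The next theorem shows that the entropy term cannot be improved. Let $\mathcal P(S)$ be the class of distributions with $X\in S$, $|Y|\le1$, and a 1-Lipschitz regression function.

**Theorem 4.** *Let $S$ have diameter at most one, and let $B\ge1$. If an estimate $T$ based on $n$ observations has variance at most $B/n$ throughout $\mathcal P(S)$, then*
$$\sup_{\mathcal P(S)}|\mathbb ET-L^*|\ge\frac1{48}\,\varepsilon_{\lceil9Bn\rceil}(S)^2 .$$
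*If $S$ is convex, the right-hand side is at least $cB^{-2}\varepsilon_n(S)^2$. Without any condition on the variance,*
$$\sup_{\mathcal P(S)}\mathbb E|T-L^*|\ge\frac1{16}\,\varepsilon_{n^2}(S)^2 .$$

Theorems 1, 3 and 4 together give our main result. For every compact convex $K$ of diameter at most one, the least worst-case bias compatible with variance $25/(4n)$ lies between
$$c\,\varepsilon_n(K)^2\qquad\text{and}\qquad C\big(\varepsilon_n(K)^2+n^{-3/4}\big),$$
and the one estimate $L_n$ attains the upper bound for all $K$. In particular, a bias of order $n^{-2/d}$ is unavoidable in dimension $d\ge3$ for estimates with variance $O(1/n)$. For the ellipsoids above, $\varepsilon_{n^2}$ and $\varepsilon_n$ have the same order, so $L_n$ attains the minimax rate among all estimates.

Convexity cannot simply be omitted from Theorem 2(a), whichever order is used.

**Proposition 2.** *For every $\eta>0$ there are $d$ and $n$ with the following property. For every random total order on $\{\pm d^{-1/2}\}^d$, some $n$-point subset $S$ has $N_S(\eta)\le\eta n$ and $G_n(1)\ge1/2$.*

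We do not know whether a different kind of estimate can satisfy (2.2) and adapt to all nonconvex sets without a loss such as the logarithm in Theorem 2(c).

## 3 Illustration: testing whether features can be dropped

Let $\widehat X\in\mathbb R^p$ be a function of $X$, for example a subvector, and let $\widehat L^*\ge L^*$ be the residual variance of $Y$ given $\widehat X$. As in [13], we test the null hypothesis $\widehat L^*=L^*$, assuming $|Y|\le L$.

Compute $L_n$ from the pairs $(X_i,Y_i)$. Compute the corresponding estimate $\widehat L_n$ from the pairs $(\widehat X_i,Y_i)$ of the same sample, and put $T_n=\widehat L_n-L_n$. Write $\widehat b_n$ for the bias of $\widehat L_n$. Under the null hypothesis, (2.1) gives
$$\mathbb ET_n=\widehat b_n-b_n\le\widehat b_n .$$
One observation changes $T_n$ by at most $10L^2/n$, as shown in the proof of Theorem 1. Hence
$$\mathbb P\{T_n>\widehat b_n+\epsilon\}\le e^{-n\epsilon^2/(50L^4)}. \tag{3.1}$$

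Suppose that, under the null hypothesis, $\widehat X$ is bounded and the regression function of $Y$ on $\widehat X$ is Lipschitz. Reject when
$$T_n>a_n:=\omega_nn^{-2/p}+n^{-1/2}\ln n,$$
where $\omega_n\to\infty$ and $a_n\to0$. By Theorem 3, (3.1) and the Borel–Cantelli lemma, a true null hypothesis is almost surely rejected only finitely often. Under any alternative, $T_n\to\widehat L^*-L^*>0$ almost surely. Thus the test is strongly consistent.

The threshold involves only the dimension of the retained features. No density is required, and the discarded features may be infinite-dimensional. For the closely related problem of testing conditional independence, Sutherland [25] showed that a strongly consistent test cannot exist without some restriction on the distributions.

**Remark 1.** If $J$ feature maps are compared, then with probability at least $1-\delta$ all $J$ estimates are within $5L^2\sqrt{\ln(2J/\delta)/(2n)}$ of their means, regardless of the dimensions involved.

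**Remark 2.** The order also extends other univariate statistics. Let $Y$ have a continuous distribution function $F$, and compute Chatterjee's coefficient [8] along $\prec$:
$$\xi_n=1-\frac3{n^2-1}\sum_{i<n}|R_{i+1}-R_i|,$$
where $R_i$ is the rank of $Y_{(i)}$. Under independence, $\xi_n$ has exactly its univariate null distribution. Its target is $\xi=1-6\int L^*(y)\,dF(y)$, where $(y)$ indicates that the response is replaced by $\mathbb 1_{\{Y\le y\}}$. Replacing $R_i/n$ by $F(Y_{(i)})$ shows that $\xi_n$ differs from $1-6\int\widetilde L_n(y)\,dF(y)$ by at most $Cn^{-1/2}$ in mean. By (2.5),
$$\mathbb E|\xi_n-\xi|\le C\Big(n^{-1/2}+\sup_yb_n(y)\Big),$$
and Theorem 3 bounds the last term.

## 4 Proofs

We use two lemmas. The first counts cells and the second collects consequences of convexity.

Two points are in the same *cell at time $t$* if $H_t(x,y)=0$. Cells are intervals of the order. Indeed, if $z$ lies outside a cell, then the same hyperplane is the first to separate $z$ from each point of that cell.

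**Lemma 1.** *Suppose that at most $n$ given points lie in a union of $N$ balls of radius $\rho$. The expected number of cells at time $t$ that contain one of these points is at most*
$$2e^{18t\rho}N^{7/8}n^{1/8}.$$

**Proof.** Assign each point to one ball containing it. Consider a ball with center $y$ to which $n_y$ points are assigned. Give each hyperplane born by time $t$ the weight
$$w(g,u)=\exp\Big(-\frac{|u-\langle g,y\rangle|}{7\rho}\Big).$$
For a finite set $F$ of such hyperplanes, let $W(F)$ be the product of their weights. Let $F(x)$ be the set of those that separate $x$ from $y$. Two points share a cell if and only if they have the same set $F(x)$.

For a Poisson process with intensity $\nu$ and a function $\phi\ge0$, Campbell's formula states that $\mathbb E\prod(1+\phi)=\exp\int\phi\,d\nu$, the product being over all atoms. Summing over all finite sets $F$, we get
$$\mathbb E\sum_FW(F)=\mathbb E\prod(1+w)=\exp\big(14\sqrt{\pi/2}\,t\rho\big)\le e^{18t\rho}.$$
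If $\|x-y\|\le\rho$, the same formula gives
$$\mathbb E\,W(F(x))^{-7}=\exp\Big(\sqrt{\pi/2}\;t\int\!\int_0^{|\langle g,x-y\rangle|}(e^{v/\rho}-1)\,dv\,\gamma(dg)\Big)\le e^{18t\rho}.$$
Here we used that the double integral is at most $\rho\,\mathbb Ee^{|\zeta|}\le2\sqrt e\,\rho$, with $\zeta$ standard normal.

For any $\lambda>0$ we have $1\le\lambda W+(\lambda W)^{-7}$. Sum this over the distinct sets $F(x)$. It follows that the $n_y$ points occupy at most $e^{18t\rho}(\lambda+n_y\lambda^{-7})$ cells in expectation. Now sum over the balls and take $\lambda=(n/N)^{1/8}$. □

**Lemma 2.** *Let $K$ be convex, and write $N=N_K$, $M=M_K$ and $\varepsilon_n=\varepsilon_n(K)$.*

*(i) $N(r)M(r)\le N(r/32)$.*

*(ii) If $N(r)\ge2$, then $N(r/(4k))\ge kN(r)$ for every integer $k\ge1$.*

*(iii) If $K$ is compact with diameter $\Delta$, then for $\varepsilon_n<r\le\Delta$,*
$$N(r)\le n(120\,\varepsilon_n/r)^3+25(\Delta/r)^2 .$$

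**Proof.** Let $\rho\le r/2$, and let $Q\subset K$ be $\rho$-separated with diameter at most $r/2$. If $P\subset K$ is $r$-separated, then the midpoints $(x+y)/2$, with $x\in P$ and $y\in Q$, are distinct and $\rho/2$-separated. Therefore
$$N(\rho/2)\ge|Q|\,N(r). \tag{4.1}$$

For (i), take a $\rho'$-separated subset of $K\cap B(y,4\rho')$, where $y\in K$ and $\rho'\ge r$. Shrink it towards $y$ by the factor $r/(16\rho')$, and apply (4.1) with $\rho=r/16$.

For (ii), note that $K$ contains a segment of length $r/2$. Apply (4.1) to $k$ points of this segment, with $\rho=r/(2k)$.

For (iii), fix $z_0\in K$. For $i=1,2,3$, choose $z_i\in K$ farthest from the affine hull of $z_0,\dots,z_{i-1}$, and call these distances $h_1\ge h_2\ge h_3=h$. Then $K$ lies within distance $h$ of a plane. If $r\ge4h$, an $r$-separated subset of $K$ projects to an $r/2$-separated subset of a disc of radius $\Delta$. Hence $N(r)\le(1+4\Delta/r)^2\le25(\Delta/r)^2$.

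Now let $r<4h$. In the Gram–Schmidt basis, the matrix with columns $z_i-z_0$ equals $\mathrm{diag}(h_1,h_2,h_3)U$. Here $U$ is upper triangular, with unit diagonal and entries in $[-1,1]$, so $\|U^{-1}\|\le3$. The standard simplex in $\mathbb R^3$ has inradius greater than $1/5$. Thus $K$ contains a three-dimensional ball of radius $h/15$, and hence one of radius $r/60$.

This last ball has a $\rho$-separated subset with at least $(r/(60\rho))^3$ points. If $2\varepsilon_n<\rho\le r/2$, then (4.1) gives $N(r)\le n(60\rho/r)^3$. Letting $\rho\downarrow2\varepsilon_n$ proves the claim when $r>4\varepsilon_n$. When $\varepsilon_n<r\le4\varepsilon_n$, it follows from $N(r)\le n$. □

### Proof of Theorem 2

Case (a) follows from case (b) at radius $32r$, since Lemma 2(i) gives $N_S(32r)M_S(32r)\le N_S(r)<n$. We prove (b) and (c) together.

Put $\ell=\ln(n/N)$. We may assume $\ell\ge1$, as (2.6) is trivial otherwise. Let $\mathcal N\subset S$ be an $r$-separated set of size $N$. Every point of $S$ is within distance $r$ of $\mathcal N$. Call the $n-n_0$ points in $\bigcup_{y\in S}B(y,r)$ *inner*. For each inner point $x$, fix $y(x)\in\mathcal N$ with $\|x-y(x)\|\le2r$.

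Consider the cells at time
$$t=\frac{\ell}{288\,r}.$$
By Lemma 1 with $\rho=2r$, the expected number of cells containing an inner point is at most
$$2e^{\ell/8}\,ne^{-7\ell/8}=2ne^{-3\ell/4}. \tag{4.2}$$

Set $R_0=4^7r$ in case (b) and $R_0=1000\,r(\ln n)/\ell$ in case (c). In both cases $R_0\ge1000r$. Call an inner point $x$ *good* if

1. $H_t(x,y(x))<\ell$, and
2. $H_t(x,y)\ge\ell$ for all $y\in\mathcal N$ with $\|y-y(x)\|>R_0$.

Suppose that two good points $x,x'$ share a cell. Then $H_t(x',y(x))=H_t(x,y(x))<\ell$, so $\|y(x)-y(x')\|\le R_0$. Consequently
$$\|x-x'\|\le R_0+4r. \tag{4.3}$$

We now bound the probability that an inner point $x$ is not good. The variable $H_t(x,y(x))$ is Poisson with mean at most $\ell/144$. The first condition therefore fails with probability at most
$$e^{-\ell+(e-1)\ell/144}\le e^{-3\ell/4}.$$
If $\|y-y(x)\|=sr$ with $s\ge1000$, then $H_t(x,y)$ has mean at least $(s-2)\ell/288$. Hence
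$$\mathbb P\{H_t(x,y)<\ell\}\le e^\ell\,\mathbb Ee^{-H_t(x,y)}\le\exp\Big(\ell-\frac{(1-e^{-1})(s-2)\ell}{288}\Big)\le e^{\ell-s\ell/500}.$$
In case (c), the second condition thus fails with probability at most $Ne^\ell n^{-2}=1/n\le e^{-\ell}$.

In case (b), we have $M=M_S(r)\le e^\ell$. A ball of radius $4^jr$ centered in $S$ contains at most $M^j$ points of $\mathcal N$. For $j=1$ this is the definition of $M$. It follows for larger $j$ by induction, because the part of $S$ in such a ball is covered by at most $M$ balls of radius $4^{j-1}r$ centered in $S$. We sum over the shells $4^j<s\le4^{j+1}$, as in the local entropy method of Le Cam and Birgé [3]. The second condition fails with probability at most
$$\sum_{j\ge7}e^{\ell(j+2-4^j/500)}\le\sum_{j\ge7}e^{-j\ell}\le e^{-\ell}.$$
So in both cases an inner point is not good with probability at most $2e^{-3\ell/4}$.

By (4.3), a gap longer than $R_0+4r$ either has an endpoint that is not a good inner point, or leaves a cell containing an inner point. Each point is an endpoint of two gaps. Each cell, being an interval, is left at most once. With (4.2), we obtain
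$$nG_n(R_0+4r)\le2n_0+4ne^{-3\ell/4}+2ne^{-3\ell/4},$$
which proves (2.6). □

### Proof of Corollary 1

By log-concavity, the set $K=\{x:\mu(B(x,r))\ge1/n\}$ is convex. Also,
$$\mathbb P\{D_n>r\}\ge(1-1/n)^{n-1}\mu(K^c)\ge\mu(K^c)/e .$$
This proves the claim if $K$ is empty. Otherwise, $N_K(2r)\le n$, because the balls of radius $r$ around a $2r$-separated set are disjoint. Lemma 2(ii) then gives $N_K(8kr)\le n/k$. Apply Theorem 2(a) at radius $8kr$ and take expectations. □

### Proof of Theorem 3

By (2.1),
$$b_n\le\Lambda^2\int_0^\Delta R\;\mathbb EG_n(R)\,dR .$$
In case (a), substitute $R=Cr$. Use $G_n\le1$ for $r\le\varepsilon_n$, and Theorem 2(a) with Lemma 2(iii) for larger $r$. (Inequality (2.6) is trivial when $N=n$.) This yields
$$b_n\le C\Lambda^2\Big(\varepsilon_n^2+\int_{\varepsilon_n}^\infty r\Big(\frac{\varepsilon_n}r\Big)^{9/4}dr+n^{-3/4}\int_0^\Delta r\Big(\frac\Delta r\Big)^{3/2}dr\Big)\le C\Lambda^2\big(\varepsilon_n^2+\Delta^2n^{-3/4}\big).$$

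In case (b), $M_S(r)\le(4A)^p$, and $N_S(r)\le(A\Delta/r)^p$ for $r\le\Delta$. Put $r_0=4A^2\Delta n^{-1/p}$. For $r_0<r\le\Delta$, Theorem 2(b) applies and gives $G_n(Cr)\le6(r_0/r)^{9/4}$. The same integration gives $b_n\le C\Lambda^2r_0^2$. □

### Proof of Theorem 1

When several samples are compared, we sort their union with the same hyperplanes and marks.

*Proof of (2.2) and (2.5).* Inserting a response $y$ between cyclic neighbors with responses $a$ and $b$ changes half the sum of squared differences by
$$\tfrac12\big[(y-a)^2+(y-b)^2-(a-b)^2\big]=(y-a)(y-b)\in[-L^2,4L^2]. \tag{4.4}$$
Thus replacing one observation changes $\widetilde L_n$, and hence $L_n$, by at most $5L^2/n$. The bounded differences inequalities for the variance and the tails [4, Corollary 3.2 and Theorem 6.2] give (2.2).

Let $v(x)=\mathrm{Var}(Y\mid X=x)\in[0,L^2]$. Given the $X_i$ and the order, $\widetilde L_n$ has standard deviation at most $5L^2/(2\sqrt n)$. Its conditional mean is $n^{-1}\sum_iv(X_i)$ plus a nonnegative term with expectation $b_n$. The average $n^{-1}\sum_iv(X_i)$ has mean $L^*$ and standard deviation at most $L^2/(2\sqrt n)$. This gives (2.5).

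*Proof of consistency.* Given $r,\eta>0$, choose a finite set $S$ whose $r$-neighborhood has $\mu$-measure at least $1-\eta$. Theorem 2(b) gives $\limsup_n\mathbb EG_n(Cr)\le2\eta$. Hence $\mathbb EG_n(R)\to0$ for every $R>0$.

It follows that the expression in (2.1) tends to zero when $m$ is replaced by a bounded Lipschitz function. Such functions are dense in $L_2(\mu)$. The square root of that expression is a seminorm in $m$, bounded by $\sqrt2\|m\|_{L_2(\mu)}$. Therefore $b_n\to0$.

For bounded $Y$, (2.2) now implies $L_n\to L^*$ almost surely. In general, $\sqrt{L_n}$ is a seminorm in $(Y_1,\dots,Y_n)$, bounded by $(2n^{-1}\sum_iY_i^2)^{1/2}$. Truncate $Y$ at level $L$, apply the strong law of large numbers to the remainder, and let $L\to\infty$.

*Proof of (2.3).* Write the response vector as $\mathbf m+\mathbf e$, where $\mathbf m=(m(X_i))_{i\le n}$. Then
$$nL_n=(\mathbf m+\mathbf e)^\top(I-P)(\mathbf m+\mathbf e),$$
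where $P$ is a symmetric stochastic matrix with zero diagonal that depends only on the $X_i$. In particular, $0\preceq I-P\preceq2I$. Expanding,
$$nL_n=\big(\mathbf e^\top\mathbf e-\mathbf e^\top P\mathbf e\big)+2\mathbf e^\top(I-P)\mathbf m+\mathbf m^\top(I-P)\mathbf m .$$
The two variables in parentheses are uncorrelated, so their difference has variance at least $n\mathrm{Var}((Y-m(X))^2)$. The next term has second moment at most
$$4L^2\,\mathbb E\|(I-P)\mathbf m\|^2\le8L^2nb_n .$$
For the last term, use the Efron–Stein inequality in its form with one variable deleted [4, Theorem 3.1], together with (4.4) and Jensen's inequality. Its variance is at most
$$4L^2\,\mathbb E\sum_i\big(m(X_{(i+1)})-m(X_{(i)})\big)^2=8L^2nb_n .$$
The triangle inequality for standard deviations gives (2.3).

*Proof of (2.4).* Since $\sigma_n\le5L^2/2$, we may assume $n\ge3$. Let $Z=(Z_1,\dots,Z_n)$ be the sample and $Z'$ an independent copy. For $A\subset\{1,\dots,n\}$, let $Z^A$ be obtained by replacing $Z_j$ with $Z_j'$ for $j\in A$. With $f=nL_n$, put
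$$\delta_j^A=f(Z^{A\setminus\{j\}})-f(Z^{A\cup\{j\}}),\qquad Q_A=\sum_{j=1}^n\delta_j^\emptyset\delta_j^A,\qquad Q_A'=\sum_{j=1}^n\delta_j^\emptyset|\delta_j^A| .$$
We use Theorem 4.2 of Lachièze-Rey and Peccati [16], which builds on Chatterjee [7]. It implies that the left-hand side of (2.4) is at most
$$\frac{\max_A\sqrt{\mathrm{Var}\,Q_A}+\max_A\sqrt{\mathrm{Var}\,Q_A'}}{\mathrm{Var}f}+\frac{\sum_j\big(\mathbb E|\delta_j^\emptyset|^6\big)^{1/2}}{(\mathrm{Var}f)^{3/2}}. \tag{4.5}$$
To obtain this form, note that the weights $1/\big(\binom n{|A|}(n-|A|)\big)$ used there equal $\int_0^1s^{|A|}(1-s)^{n-1-|A|}ds$. The two statistics in that theorem are therefore convex combinations of the $Q_A/2$ and of the $Q_A'/2$, respectively.

We have $|\delta_j^A|\le5L^2$. It remains to show that $Q_A$ and $Q_A'$ have variance at most $CL^8n$.

Replace one of the $2n$ variables, with index $l$ say, by a new copy. By exchangeability, the order of the resulting $2n+1$ points is uniformly distributed. Write $V=Z^A$. By (4.4), before averaging over the order, $\delta_j^A$ is determined by $Z_j$, $Z_j'$, and their cyclic neighbors among $(V_i)_{i\ne j}$.

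For $j\ne l$, this quantity can change only if the old or the new point is one of those neighbors. In that case, walking from the old or the new point in one of the two directions, we reach $Z_j$ or $Z_j'$ no later than the second member of $(V_i)_{i\ne l}$. Until that member is reached, each step meets a member with conditional probability at least $(n-2)/(2n)\ge1/6$. So the four walks have lengths with second moments at most $C$, and the same is true of the number of affected indices $j$.

By Jensen's inequality, the sum over $j$ of the absolute changes in $\delta_j^A$ has second moment at most $CL^4$. This holds for every $A$, including $A=\emptyset$. The changes in $Q_A$ and $Q_A'$ thus have second moments at most $CL^8$. The Efron–Stein inequality gives the required variance bounds, and (2.4) follows from (4.5). □

### Proof of Theorem 4

The argument uses the second-order information inequality of Bhattacharyya. For related lower bounds on the trade-off between bias and variance, see Derumigny and Schmidt-Hieber [11].

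Let $z_1,\dots,z_q\in S$ be $r$-separated, with $r\le1$, and put $h=r/2$. For $\theta\in[-h,h]^q$, let $X$ be uniform on these points and let $Y\in\{-1,1\}$ satisfy $m(z_j)=\theta_j$. These distributions belong to $\mathcal P(S)$, and
$$L^*(\theta)=1-\frac1q\sum_j\theta_j^2 .$$

Suppose that $q\ge9Bn$. The function $\varphi(\theta)=\mathbb E_\theta T$ is a polynomial. Each factor of the likelihood is affine in $\theta_j$, so $\partial_j^2\varphi=\mathbb E_\theta[TU_j]$, where
$$U_j=\sum_{i\ne i'}s_j(X_i,Y_i)\,s_j(X_{i'},Y_{i'}),\qquad s_j(x,y)=\frac{y\,\mathbb 1_{\{x=z_j\}}}{1+\theta_jy}.$$
The $s_j$ are centered and orthogonal, with $\mathbb E_\theta s_j^2=1/(q(1-\theta_j^2))\le4/(3q)$. Hence the $U_j$ are centered and orthogonal, with
$$\mathbb E_\theta U_j^2=2n(n-1)(\mathbb E_\theta s_j^2)^2\le4n^2/q^2 .$$
Bessel's inequality gives $\sum_j(\partial_j^2\varphi)^2\le4Bn/q^2$. By the Cauchy–Schwarz inequality,
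$$\sum_j|\partial_j^2\varphi|\le2\sqrt{Bn/q}\le\frac23 .$$

Let $\zeta$ be uniform on $[-1,1]^q$, and put $\psi(s)=\mathbb E\varphi(s\zeta)$ for $0\le s\le h$. Integration by parts yields
$$|\psi'(s)|=\Big|s\sum_j\mathbb E\Big[\frac{1-\zeta_j^2}2\,\partial_j^2\varphi(s\zeta)\Big]\Big|\le\frac s3 .$$
Thus $|\psi(h)-\psi(0)|\le h^2/6$, whereas $L^*(0)-\mathbb EL^*(h\zeta)=h^2/3$. The absolute bias is therefore at least $h^2/12=r^2/48$ for some $\theta$.

Letting $r\uparrow\varepsilon_{\lceil9Bn\rceil}(S)$ proves the first claim. For convex $S$, Lemma 2(ii) gives $\varepsilon_{kn}\ge\varepsilon_n/(4k)$. Taking $k=\lceil9B\rceil$ proves the second.

For the last claim, let $q\ge n^2$, and compare $\theta=0$ with $\theta$ uniform on $\{-h,h\}^q$. With probability at least $1/2$ the $X_i$ are distinct. On this event the data have the same law in both cases, while the values of $L^*$ differ by $h^2$. One of the two mean absolute errors is thus at least $h^2/4=r^2/16$. □

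### Proof of Proposition 1

By Hoeffding's inequality for random sign vectors, $\mathbb R^d$ contains $n^3$ unit vectors with pairwise distances greater than $6/5$. Let $V=0$ with probability $1/n$, and otherwise let $V$ be uniform on these vectors. Given $V$, let $X$ be uniform on $B(V,1/100)$. Let $Y$ be an independent Bernoulli variable with mean $1/2$.

With probability $1/e-o(1)$, exactly one observation of the first sample has $V=0$, and no nonzero value of $V$ occurs twice in the two samples. That observation is then the nearest neighbor of every $X_i'$. Writing $Y_*$ for its response, we have $S_n=Y_*\,n^{-1}\sum_iY_i'$. Conditionally on this event, the variance of $S_n$ is at least $\mathrm{Var}(Y_*/2)=1/16$. □

### Proof of Proposition 2

We follow the approach to lower bounds for hashing of Motwani, Naor, and Panigrahy [18]. Choose an integer $k\ge\max(8,1/\eta)$ and $\varrho\in(0,1)$ with $2(1-\varrho)<\eta^2$. Let $q$ be a power of two with $q^{(1-\varrho)/(1+\varrho)}\ge k^2$, and put $n=kq$.

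Draw $q$ independent uniform vertices of the cube. From each, draw $k$ conditionally independent $\sqrt\varrho$-correlated copies, which we call siblings. For large $d$, with probability at least $1/2$, the $n$ copies are distinct, siblings are within distance $\eta$, and all other distances exceed one. On this event the set $S$ of copies has $N_S(\eta)\le q\le\eta n$.

Fix an order and cut the cube into $q$ intervals of equal size. The small-set expansion theorem [19, Section 9.5] states that two $\varrho$-correlated vertices both fall in a given set of measure $\alpha$ with probability at most $\alpha^{2/(1+\varrho)}$. Hence two siblings share an interval with probability at most $k^{-2}$. At most $q$ gaps leave an interval, so the expected number of gaps between siblings is at most $2q$.

Conditionally on the event above, the expected number of gaps of length at most one is therefore at most $4q\le n/2$. Averaging over the random order shows that some realization of $S$ has the required property. □
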